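\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\def\E{\mathbb E}\def\P{\mathbb P}\def\R{\mathbb R}\def\I{\mathbb I}
\def\sF{\mathcal F}\def\sN{\mathcal N}\def\sJ{\mathcal J}
\def\sH{\mathcal H}\def\sS{\mathcal S}\def\sC{\mathcal C}
\def\sI{\mathcal I}\def\sO{\mathcal O}

\title{Regression Quantification Under Drift:\\
the Minimax Rate and the Matched Ratio Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regression quantification is the task of learning how the prevalence of a label varies with a covariate in a population where no label is observed. The regression ratio estimator of Vaz, Izbicki and Stern requires the features within each class to be independent of the covariate, and these authors asked how far this requirement can be relaxed. We answer the question for class-conditional means that drift as H\"older functions of the covariate. We find the minimax risk for every dimension, every smoothness of the prevalence and of the drift, every size of the drift, and all sample sizes. The bounds always match in the exponent, and in dimensions one and two they match up to constants under polynomial scalings. For a $\gamma$-smooth prevalence in dimension $d$ and samples of comparable size, a $\beta$-smooth drift costs nothing if and only if $\beta\ge d\gamma/(2\gamma+d)$. Below this threshold a new rate appears, which is set by the number of nearby triples made of a negative, a positive and an unlabeled instance. The rates are attained by a matched ratio estimator, which does not estimate any covariate density.
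\end{abstract}

\section{Introduction}

Often one wants to know not only how common a label is, but also how its prevalence changes with time, place or age. For example, a company may wish to follow the monthly proportion of favorable reviews of a product, although its labeled reviews all concern other products.

The usual tool for learning a prevalence without target labels is prior probability shift, under which the distribution of the features in each class is shared by the training and target populations \citep{Saerens2002,Forman2008,Lipton2018}. \citet{Vaz2019} show that ratio estimators attain the minimax rate in this setting. They also introduce a regression ratio estimator for the prevalence, $\theta(z)$, at each value of a covariate, $Z$. With $n_U$ unlabeled instances, $n_L$ labeled instances and a twice differentiable function of a scalar covariate, its risk is $\sO(\max(n_U^{-4/5},n_L^{-1}))$.

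This guarantee rests on their Assumption 6, by which the score extracted from the features is independent of $Z$ within each class. In the example, satisfied customers must write in the same way in every month. If their language drifts, the estimator reads the drift as a change in prevalence and is in general inconsistent. \citet{Vaz2019} close their paper by asking how much this assumption can be weakened if $\theta(z)$ is to remain learnable.

Here, we let the class-conditional means of the score depend on $Z$, and require prior shift only among instances with the same value of $Z$. Conditions of this type are known as sparse joint shift \citep{Chen2022,Tasche2023} or conditional probability shift \citep{Teisseyre2025}. These works study identification and algorithms; we know of no minimax rates for $\theta(z)$ under such conditions. The prevalence is now a ratio built from three regression functions, and the obvious method estimates each of them separately. Its guarantee is only as good as the smoothness of the drift.

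We show that one can do much better, and we determine by how much. Consider again a twice differentiable prevalence over time, with samples of size $n$. If the drift is H\"older of order $2/5$, then separate regressions guarantee a risk of $n^{-4/9}$. The minimax risk is $n^{-4/5}$, the same as with no drift. In particular, a drift as irregular as a Brownian path is free. The value $2/5$ is sharp: for a drift of order $\beta<2/5$, the minimax risk is of order $n^{-12\beta/(5\beta+4)}$. These are cases of one formula, which covers all dimensions, smoothness levels, drift sizes and sample sizes.

The closest earlier results concern other problems. \citet{Gao2020} estimate a smooth difference of two rough regressions, for smoothness at most one, by keeping only the best matched pairs. For variance estimation, \citet{Dobriban2026} and \citet{Aronow2026} exploit higher smoothness by correcting a close pair with a polynomial fitted at a coarser scale. \citet{Hou2026} use such corrections to find the minimax exponent for conditional treatment effects under a rough design; see also \citet{Kennedy2024}. Our estimator borrows both the selection and the correction. Our lower bound follows \citet{Robins2009} in coupling the covariate distribution to the regression functions. It shares three devices with \citet{Aronow2026}: moment matching on sparsely occupied cells, the absorption of signed corrections into a prior, and a reweighting by total mass.

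In all of those problems, the rate is set by close pairs. Quantification is different, because the prevalence links three regressions that are observed in three samples, and the scale of the link is itself rough. We prove that close triples are needed, which gives new exponents. The main difficulty is the lower bound for drifts of order greater than one. It uses a way of simulating priors that depend on the observed covariates, together with an interpolation bound that remains valid for clustered points.

Section \ref{sec:main} presents the model. Subsection \ref{sec:lower} defines the rate and states the lower bound. Subsection \ref{sec:upper} introduces the matched ratio estimator and shows that it attains the rate. Section \ref{sec:conseq} deduces how rough and how large the drift can be. The proofs are in the appendix.

\section{Regression quantification under conditional prior shift}
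\label{sec:main}

An instance is a vector $(X,Z,Y,S)$, where $X$ are the features, $Z\in[0,1]^d$ is the covariate, $Y\in\{0,1\}$ is the label, and $S=1$ if the label is observed and $S=0$ otherwise. A fixed function, $g$, such as a classifier, turns the features into a score $G=g(X)$. The goal is to estimate
\[
 \theta(z):=\P(Y=1|S=0,Z=z).
\]

The data are three independent samples, indexed by $j\in\{0,1,U\}$. For $j\in\{0,1\}$, sample $j$ has $n_j$ i.i.d.\ draws of $(Z,G)$ given $Y=j$ and $S=1$. Sample $U$ has $n_U$ i.i.d.\ draws of $(Z,G)$ given $S=0$. The distribution of $Z$ in sample $j$ is $P_j$. The ordered sample sizes are $1\le n_{(1)}\le n_{(2)}\le n_{(3)}$.

\begin{assumption}[Weak conditional prior shift]
\label{ass:shift}
There are functions $\mu_0$ and $\mu_1$ such that $\E[G|Y=j,Z=z,S=s]=\mu_j(z)$ for $j,s\in\{0,1\}$.
\end{assumption}

Under Assumption \ref{ass:shift}, the function $\mu_U(z):=\E[G|S=0,Z=z]$ satisfies
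\begin{equation}
\label{eq:mix}
 \mu_U=(1-\theta)\mu_0+\theta\mu_1 .
\end{equation}
The assumptions of \citet{Vaz2019} make $\mu_0$ and $\mu_1$ constant. We call their variation over $z$ the drift, and measure it in a H\"older norm. For $s>0$, $\|f\|_s$ is the largest among the supremum norms of the derivatives of $f$ of orders $0,\dots,\lceil s\rceil-1$ and the H\"older constants, with exponent $s-\lceil s\rceil+1$, of those of order $\lceil s\rceil-1$.

\begin{definition}
\label{def:class}
Fix $\beta,\gamma>0$, $\epsilon\in(0,1/2]$ and $\kappa\in(0,1)$. For $L\in[0,1]$, $\sF_L$ is the class of distributions that satisfy Assumption \ref{ass:shift} and the following conditions.
\begin{enumerate}
 \item $\|\theta\|_\gamma\le1$.
 \item For $j\in\{0,1\}$, there is a constant $\bar\mu_j$ such that $\|\mu_j-\bar\mu_j\|_\beta\le L$.
 \item $\E[G^2|Y,Z,S]\le1$, and $|\mu_1(z)-\mu_0(z)|\ge\epsilon$ for every $z$.
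 \item Each $P_j$ is at least $\kappa$ times the Lebesgue measure on $[0,1]^d$.
\end{enumerate}
The minimax risk is $M(\sF_L):=\inf_{\widehat\theta}\sup_{\sF_L}\E\int(\widehat\theta-\theta)^2\,dP_U$.
\end{definition}

The number $L$ is the size of the drift, so that $L=0$ corresponds to the setting of \citet{Vaz2019}. Condition 3 is their separability condition, imposed at each $z$. Condition 4 asks each sample to cover the covariate space. Otherwise, the three covariate distributions are arbitrary, unknown and unrelated.

Constants may depend on $d,\beta,\gamma,\epsilon$ and $\kappa$, but not on $L$ or on the sample sizes. We write $\lesssim$ and $\asymp$ for inequality and equality up to constants. Also,
\[
 \beta_-:=\min(\beta,1),\qquad \beta_+:=\max(\beta,1),\qquad \beta_*:=\frac{d\gamma}{2\gamma+d}.
\]

\subsection{Lower bound on the risk}
\label{sec:lower}

\begin{definition}
\label{def:rate}
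For $\delta\in(0,1]$, let $b=b(\delta):=\delta^{1/\gamma}$ and $h=h(\delta):=\min(1,(\delta/L)^{1/\beta})$, with $h=1$ if $L=0$. The effective sample size at accuracy $\delta$ is
\[
 \sN(\delta):=\min\Big\{\,n_Ub^d,\;\; n_{(1)}\max(b,h)^d\prod_{i=2}^3\min\big(1,n_{(i)}h^d\big)^{\beta_+}\Big\}.
\]
The critical accuracy, $\delta_*$, is the solution of $\delta^2\sN(\delta)=1$.
\end{definition}

The solution exists and is unique, since $\sN$ is positive, continuous and nondecreasing, and $\sN(1)\ge1$. The lengths $b$ and $h$ are the scales on which the prevalence and the drift are within $\delta$ of polynomials. When $h<b$ and $\beta\le1$, $\sN(\delta)$ is the order of the number of instances of the smallest sample, in a window of side $b$, that have a neighbor within distance $h$ in \emph{both} of the other samples.

\begin{theorem}
\label{thm:lower}
For every $\eta>0$ there is $c>0$ such that, for all sample sizes and all $L\in[0,1]$,
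\[
 M(\sF_L)\ge c\,\delta_*^{2+\eta}.
\]
In each of the following cases one can take $\eta=0$, even if every $P_j$ is required to have a density between $\kappa$ and $1/\kappa$:
\begin{enumerate}
 \item $n_{(2)}h(\delta_*)^d\ge1$. This always holds when $\beta\ge\beta_*$ or $L=0$.
 \item $\beta\le1$, $n_j\asymp n^{\nu_j}$ and $L\asymp n^{-\nu}$ as $n\to\infty$, for fixed $\nu_j>0$ and $\nu\ge0$. Here $c$ may depend on these scalings.
\end{enumerate}
\end{theorem}

Since $\beta_*<d/2$, the two cases together cover every $\beta$ when $d\le2$.

The idea of the proof is that a change in $\theta$ can be absorbed in eq.\ \ref{eq:mix} by any one of the three means. Wherever one sample is locally absent, its mean can absorb the change without being seen. Only the places where all three samples meet remain informative. The means must, however, be chosen before the data are drawn. We show that a prior over the unknown $P_j$ can imitate a choice made after seeing the covariates.

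\subsection{The matched ratio estimator and its theoretical properties}
\label{sec:upper}

In this subsection $b$ and $h$ are evaluated at $\delta_*$, and polynomials have degree at most $\lceil\beta\rceil+\lceil\gamma\rceil$. Choose a set of points in $(0,1)^d$ at which polynomial interpolation has a unique solution. Surround them by disjoint cubes, called boxes, so small that the Lagrange polynomials are uniformly bounded over all choices of one node in each box. The boxes of any other cube are obtained by translation and scaling. Finally, fix a large constant $A$ and let $T:=\lceil\delta_*^{-2}/A\rceil$.

\begin{definition}
\label{def:stencil}
A stencil for a point $x$ in sample $j$ is a set of weights, $w_i$, on the instances of that sample such that $\sum_iw_if(Z_i)=f(x)$ for every polynomial $f$,
\[
 \sum_i|w_i|\le A\qquad\text{and}\qquad\sum_i|w_i|\,|Z_i-x|^\beta\le Ah^\beta .
\]
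The value of the stencil is $\widetilde G_j(x):=\sum_iw_iG_i$.
\end{definition}

A stencil transports the scores of a sample to $x$. Whether one exists is a linear feasibility problem that involves only the covariates.

\begin{definition}[Matched ratio estimator]
\label{def:est}
Suppose that $h<b$. Cover $[0,1]^d$ by finitely many cubes of side $b$ contained in it, called windows, and assign each $z$ to one of them. In each window, proceed as follows.
\begin{enumerate}
 \item Split the window into $\lfloor b\,n_{(1)}^{1/d}\rfloor^d$ equal disjoint cubes, called blocks. A block is matched if it contains a covariate value, $x$, of the smallest sample that has a stencil supported in the block in each of the three samples.
 \item Inside each box of the window, keep $T$ matched blocks, each with one such $x$ and its stencils. All of these choices use only the covariates.
 \item Let $\phi$ be the vector of monomials in the coordinates that map the window onto $[0,1]^d$. Summing over the points that were kept, compute
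 \[
  \widehat\Delta=\frac1T\sum_x\phi(x)\phi(x)^t\big(\widetilde G_1(x)-\widetilde G_0(x)\big),\qquad
  \widehat v=\frac1T\sum_x\phi(x)\big(\widetilde G_U(x)-\widetilde G_0(x)\big).
 \]
\end{enumerate}
The matched ratio estimator is $\widehat\theta_{MR}(z):=\max\big(0,\min\big(1,\phi(z)^t\widehat\Delta^{-1}\widehat v\big)\big)$.

If $h\ge b$, no matching is needed. Use windows of side $b$ for sample $U$ and of side $h$ for samples $0$ and $1$. In each window, let $\widehat\mu_j$ be the least squares polynomial fitted to $T$ instances from each box. Then $\widehat\theta_{MR}$ is $(\widehat\mu_U-\widehat\mu_0)/(\widehat\mu_1-\widehat\mu_0)$, trimmed to $[0,1]$. In both cases, the estimate is $0$ wherever a step cannot be carried out.
\end{definition}

If $\phi$ were the constant $1$, then $\widehat\Delta^{-1}\widehat v$ would be the ratio estimator computed on matched triples. The matching makes the numerator and the denominator average $\mu_1-\mu_0$ over the same points. This factor therefore cancels even when it is too rough to be estimated to accuracy $\delta_*$.

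\begin{theorem}
\label{thm:upper}
If $A$ is a sufficiently large constant, then for all sample sizes and all $L\in[0,1]$,
\[
 \sup_{\sF_L}\ \sup_{z\in[0,1]^d}\E\Big[\big(\widehat\theta_{MR}(z)-\theta(z)\big)^2\Big]\lesssim\delta_*^2 .
\]
In particular, $M(\sF_L)\lesssim\delta_*^2$.
\end{theorem}

Theorems \ref{thm:lower} and \ref{thm:upper} determine the minimax exponent in every regime. The following section works out what this means for the drift.

\section{How much drift can be tolerated}
\label{sec:conseq}

\subsection{Roughness of the drift}

\begin{corollary}
\label{cor:rough}
Let $L=1$ and $n_0\asymp n_1\asymp n$. Then $M(\sF_1)=n^{-2\alpha+o(1)}$, where $\alpha$ is given in Table \ref{tab:rates}. Unless $1<\beta<\beta_*$, also $M(\sF_1)\asymp n^{-2\alpha}$.
\end{corollary}

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{2.1}
\begin{tabular}{lccc}
\toprule
 & $\beta<\beta_*$ & $\beta_*\le\beta\le\gamma$ & $\beta>\gamma$\\
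\midrule
$n_U\asymp n$ & $\dfrac{\beta_-+2\beta}{\beta_-(2+d/\gamma)+2d}$ & $\dfrac{\gamma}{2\gamma+d}$ & $\dfrac{\gamma}{2\gamma+d}$\\
$n_U\asymp n^{C}$, $C$ large & $\dfrac{\beta_-+\beta}{\beta_-(2+d/\gamma)+d}$ & $\dfrac{\gamma}{2\gamma+d}$ & $\dfrac{\beta}{2\beta+d}$\\
\bottomrule
\end{tabular}
\caption{The minimax exponent, $\alpha$.}
\label{tab:rates}
\end{table}

When the samples have comparable sizes, the rate that holds without drift survives exactly when $\beta\ge\beta_*$. This threshold is smaller than both $\gamma$ and $d/2$. Hence a Lipschitz drift over time or over a map is free, however smooth the prevalence is.

For $\beta<\beta_*$ and $\beta\le1$, the first row gives $\alpha=3/(2+d/\gamma+2d/\beta)$. This is strictly smaller than the exponent for matched pairs, $2/(2+d/\gamma+d/\beta)$, found by \citet{Gao2020}. The latter appears in the second row, where $\mu_U$ is essentially known and only the two labeled samples have to meet.

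\subsection{Size of the drift}

For $L=0$ and $n_0\asymp n_1\asymp n_L$, Theorems \ref{thm:lower} and \ref{thm:upper} give $M(\sF_0)\asymp\delta_0^2$, where
\[
 \delta_0:=\max\big(n_U^{-\gamma/(2\gamma+d)},\,n_L^{-1/2}\big).
\]
For $d=1$ and $\gamma=2$, this is the upper bound in \citet{Vaz2019}. The next result gives the largest violation of their assumption that preserves this rate.

\begin{corollary}
\label{cor:size}
Let $n_U\to\infty$, $n_0\asymp n_1\asymp n_L\asymp n_U^{\nu_L}$ and $L\asymp n_U^{-\nu}$, with $\nu_L>0$ and $\nu\ge0$. For all $\beta$, $\gamma$ and $d$, $M(\sF_L)\asymp M(\sF_0)$ if and only if
\[
 L\lesssim
 \begin{cases}
  \delta_0\,(n_L\delta_0^2)^{\beta/d}, & \text{if }\nu_L<1,\\[2pt]
  \delta_0\,n_L^{\beta/d}, & \text{if }\nu_L\ge1 .
 \end{cases}
\]
\end{corollary}

When labels are scarce, the drift is free only if it can be estimated to accuracy $\delta_0$ from the labeled data. When labels are as numerous as unlabeled instances, the limit is larger by the factor $\delta_0^{-2\beta/d}$. It is then enough that the drift could be interpolated to accuracy $\delta_0$ if the scores were free of noise.

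\section{Final remarks}

We show that regression quantification does not need the score to be independent of the covariate within each class. Under conditional prior shift, the minimax exponent is given by a single effective sample size, and the matched ratio estimator attains it. This yields sharp limits on the roughness and on the size of a harmless drift.

Some questions are left open. For $1<\beta<\beta_*$, which requires $d\ge3$, our general lower bound matches only in the exponent, and it uses covariate distributions that have atoms. We do not know whether the exponent in this range is the same for bounded densities. Also, the estimator is tuned with $\beta$, $\gamma$ and $L$, and we have considered only two classes.

\appendix
\section{Proofs}

Constants may also depend on auxiliary constants that are fixed within a proof. The term $o(1)$ tends to zero with $\delta$, uniformly in all other variables.

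\subsection{A common construction for the lower bounds}

We take $X=G\in\{-1,1\}$, so that the distribution of the data is determined by the $P_j$ and the three means. The baseline is $\theta\equiv1/2$ and $(\bar\mu_0,\bar\mu_1,\bar\mu_U)=(-1/2,1/2,0)$. For any sample $*\in\{0,1,U\}$, eq.\ \ref{eq:mix} can be solved as
\begin{equation}
\label{eq:solve}
 \mu_*=\sum_{j\ne*}\rho_j(\theta)\mu_j ,
\end{equation}
where the $\rho_j$ are smooth and do not vanish on $[1/4,3/4]$. We always choose $\theta$ and the means with $j\ne*$, and define $\mu_*$ by eq.\ \ref{eq:solve}.

For $b\le r\le1$, place $\lfloor1/r\rfloor^d$ disjoint cubes, $W_i$, of side $r$ in $[0,1]^d$. Let $\varphi_i$ be a rescaled copy of a fixed nonzero smooth bump with values in $[0,1]$, supported in the middle half of $W_i$. For a small constant $c_0$ and a binary vector $\omega$, let
\[
 \theta_\omega=\tfrac12+c_0\delta\sum_i\omega_i\varphi_i .
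\]
Since $\|\theta_\omega-1/2\|_s\lesssim c_0\delta r^{-s}$, condition 1 of Definition \ref{def:class} holds. By the product and chain rules, there is $c_1>0$ with the following property. If $c_0$ is small, $\delta r^{-\beta}\le L$ and
\begin{equation}
\label{eq:adm}
 \|\mu_j-\bar\mu_j\|_\beta\le c_1L\quad\text{for }j\ne*,
\end{equation}
then all three means satisfy $\|\mu_j-\bar\mu_j\|_\beta\le L/8$. In this case conditions 2 and 3 also hold.

Call $\omega$ and $\omega'$ neighbors if they differ in one coordinate. Suppose that for each $\omega$ there is a prior on $\sF_L$ under which $\theta=\theta_\omega$, and that neighbors have marginal distributions of the data within total variation $1/2$. By condition 4, the loss is at least $\kappa\int(\widehat\theta-\theta)^2dz$. Assouad's lemma \citep[Section 2.7]{Tsybakov2009} then gives $M(\sF_L)\gtrsim\delta^2$. Lemmas \ref{lem:easy}, \ref{lem:low} and \ref{lem:high} are proved in this way.

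\begin{lemma}
\label{lem:easy}
If $\delta^2\min\{n_Ub^d,\,n_{(1)}\max(b,h)^d\}\le C_0$ for a constant $C_0$, then $M(\sF_L)\gtrsim\delta^2$.
\end{lemma}

\begin{proof}
Let all $P_j$ be uniform and $\mu_j=\bar\mu_j$ for $j\ne*$. The Kullback--Leibler divergence between neighbors is $\sO(c_0^2\delta^2n_*r^d)$. If $\delta^2n_Ub^d\le C_0$, take $*=U$ and $r=b$, so that there is no drift. Otherwise, a labeled sample, $*$, satisfies $\delta^2n_*\max(b,h)^d\le C_0$. If $\delta\le L$, take $r=\max(b,h)$, which gives $\delta r^{-\beta}\le L$. If $\delta>L$, then $h=1$. In that case compare the constants $\theta\equiv1/2$ and $\theta\equiv1/2+c_0\delta$, for which there is again no drift. In all cases the divergence is $\sO(c_0^2C_0)$, and it suffices to take $c_0$ small.
\end{proof}

In the remaining lower bounds, $*$ is the smallest sample, $\sJ$ is a nonempty set of other samples and, for a constant $\zeta>0$,
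\begin{equation}
\label{eq:sparse}
 n_*b^d\ge1\qquad\text{and}\qquad n_jh^d\le\delta^\zeta\ \text{ for }j\in\sJ .
\end{equation}
It follows that $Lh^\beta=\delta$, that $h/b=o(1)$, and that $n_*\le n_j\le h^{-d}\le\delta^{-d/\beta}$ for $j\in\sJ$. We take $r=b$, so that $\delta r^{-\beta}\le L$, and write
\[
 \sI:=\delta^2n_*b^d\prod_{j\in\sJ}(n_jh^d)^{\beta_+}.
\]
A sample outside $\sJ\cup\{*\}$ has uniform covariates and its baseline mean, and carries no information.

The cells of radius $H$ are the cubes $Q=z_Q+[-H,H)^d$, $z_Q\in H\mathbb Z^d$, that meet $[0,1]^d$. Color them by the parities of the coordinates of $z_Q/H$. There are $2^d$ colors, and cells of the same color are disjoint. Let $\psi_Q(z)=\psi((z-z_Q)/H)$ be a smooth nonnegative partition of unity, with $\psi_Q$ supported in $Q$. The means will have the form $\mu_j=\sum_Q\psi_Qu_{Q,j}$ for $j\ne*$. Define the discrepancy of a cell as
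\[
 E_Q=\sum_{l\ne*}\big(\rho_l(1/2)-\rho_l(\theta_\omega)\big)u_{Q,l}.
\]
To \emph{correct} $Q$ through $j\in\sJ$ is to change $u_{Q,j}$ by $E_Q/\rho_j(\theta_\omega)$ at the points of sample $*$ in $Q$, and by zero at the points of sample $j$ in $Q$.

In an \emph{ideal experiment}, the covariates and the uncorrected functions are drawn from a distribution that does not depend on $\omega$. Then some cells, selected from the covariates alone, are corrected. The other cells are called blocked. At the points of a sample $j\ne*$, the mean does not depend on $\omega$. At a point $x$ of sample $*$, in terms of the uncorrected functions,
\[
 \mu_*(x)=\sum_Q\psi_Q(x)\sum_{l\ne*}\rho_l(1/2)u_{Q,l}(x)-\sum_{Q\text{ blocked}}\psi_Q(x)E_Q(x).
\]
Suppose that the uncorrected functions are uniformly close to the baseline. Then these means are bounded away from $\pm1$. Also, $E_Q(x)=\sO(c_0\delta)$, and it depends on $\omega$ only through $\theta_\omega(x)$. Condition on the covariates and on the uncorrected functions, and then average. The divergence between neighbors that differ in coordinate $i$ is at most a constant times
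\begin{equation}
\label{eq:kl}
 c_0^2\delta^2\,\E\big[\text{number of instances of sample $*$ that lie in $W_i$ and in a blocked cell}\big].
\end{equation}
The next two subsections build genuine priors that imitate an ideal experiment.

\subsection{Drifts of order at most one}

\begin{lemma}
\label{lem:low}
Let $\beta\le1$. If eq.\ \ref{eq:sparse} holds, $\sI\le C_0$ and $\delta$ is smaller than a constant, then $M(\sF_L)\gtrsim\delta^2$. This holds even with densities between $\kappa$ and $1/\kappa$.
\end{lemma}

\begin{proof}
Use cells of radius $h$, and fix integers $q\ge d/\beta$ and $k\ge d/(\beta\zeta)$.

\emph{Covariates.} Let $P_*$ be uniform. For $j\in\sJ$, let $P_j$ have density proportional to $p_j(z)=\prod_{Q\ni z}t_{Q,j}$, where each $t_{Q,j}$ belongs to a fixed set of $k+1$ numbers in $[1,\kappa^{-2^{-d}}]$. These densities lie between $\kappa$ and $1/\kappa$. Give the array $t$ a prior probability proportional to $\prod_{j\in\sJ}(\int p_j)^{n_j}$. This factor cancels the normalizing constants in the likelihood. Hence, given the covariates, the $t_{Q,j}$ are independent, with probabilities proportional to $t^{N_{Q,j}}$, where $N_{Q,j}$ is the number of points of sample $j$ in $Q$. Since a Vandermonde matrix is invertible, there is a fixed function $\chi$ such that
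\begin{equation}
\label{eq:absent}
 \E[\chi(t_{Q,j})\,|\,\text{covariates}]=\I(N_{Q,j}=0)\qquad\text{whenever }N_{Q,j}\le k .
\end{equation}
Except with probability $\sO(h^{-d}\delta^{\zeta(k+1)})=o(1)$, every cell has at most $k$ points from the samples in $\sJ\cup\{*\}$.

\emph{Means.} Let $\tau=\delta\sum_i\varphi_i$. For $\xi\in\R^{\sJ\times q}$, define $\pi_j(v;\xi)=\bar\mu_j+\sum_{a=1}^q\xi_{j,a}v^a$ if $j\in\sJ$, and $\pi_j=\bar\mu_j$ otherwise. Set $u_{Q,j}=\pi_j(\tau;\xi_Q)$, with $\xi_Q$ in the cube $[-c_2,c_2]^{\sJ\times q}$. Then $\mu_j-\bar\mu_j$ has supremum norm $\sO(c_2\delta)$ and Lipschitz constant $\sO(c_2\delta/h)$. Its $\beta$-norm is thus $\sO(c_2\delta h^{-\beta})=\sO(c_2L)$, and we fix $c_2$ so that eq.\ \ref{eq:adm} holds.

Since $h/b=o(1)$, a cell meets the support of at most one $\varphi_i$. Therefore $\theta_\omega=1/2+e_Q\tau$ on $Q$, with $e_Q\in\{0,c_0\}$. Let $T_{Q,j}$ be the affine map of $\xi$ that adds to $\pi_j$ the Taylor polynomial of degree $q$, at $v=0$, of
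\[
 \sum_{l\ne*}\frac{\rho_l(1/2)-\rho_l(1/2+e_Qv)}{\rho_j(1/2+e_Qv)}\,\pi_l(v;\xi).
\]
This function vanishes at $v=0$, so the map is well defined. On the cube, $T_{Q,j}\xi-\xi=\sO(c_0)$. If $N_{Q,j}=0$, then $T_{Q,j}$ corrects $Q$ through $j$, up to an error of $\sO(\delta^{q+1})$.

\emph{Prior for the means.} Let $\mathbb U$ be the uniform distribution on the cube. If $\sJ=\{j,j'\}$, write $\chi_j=\chi(t_{Q,j})$ and consider the signed measure
\[
 \nu_Q=\chi_j\,T_{Q,j}\mathbb U+(1-\chi_j)\chi_{j'}\,T_{Q,j'}\mathbb U+(1-\chi_j)(1-\chi_{j'})\,\mathbb U ,
\]
where $T\mathbb U$ denotes the image of $\mathbb U$ under $T$. If $\sJ=\{j\}$, put $\chi_{j'}=0$. Let $O_0=1,O_1,\dots$ be an orthonormal basis in $L^2(\mathbb U)$ of the polynomials of degree at most $k$. The measure $\nu_Q$ has mass one, and $\int O_a\,d\nu_Q=\sO(c_0)$ for $a\ne0$. If $c_0$ is small, then $\sum_a(\int O_a\,d\nu_Q)O_a$ is a probability density with respect to $\mathbb U$. It has the same moments as $\nu_Q$ up to degree $k$. Given $t$, draw the $\xi_Q$ independently from these densities. This defines a prior on $\sF_L$.

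\emph{Comparison.} Condition on covariates for which no cell has more than $k$ points from $\sJ\cup\{*\}$. The $\xi_Q$ are then independent, and the probability of any vector of scores is a polynomial of degree at most $k$ in each $\xi_Q$. By eq.\ \ref{eq:absent}, the moments of $\xi_Q$ up to degree $k$ are those of $T_{Q,j}\mathbb U$, where $j$ is the first sample in $\sJ$ that is absent from $Q$. If none is absent, they are those of $\mathbb U$.

Hence the scores have the same conditional distribution as in an ideal experiment, with corrections accurate to $\sO(\delta^{q+1})$, in which a cell is blocked when it contains points of every sample in $\sJ$. Given $t$, the samples are independent and have bounded densities, so the expectation in eq.\ \ref{eq:kl} is $\sO(n_*b^d\prod_{j\in\sJ}n_jh^d)$. The errors in the corrections add $\sO(n_*\delta^{2q+2})=o(1)$ to the divergence. By Pinsker's inequality, neighbors are within total variation $\sO(c_0\sqrt{\sI})+o(1)$. This is at most $1/2$ when $c_0$ and $\delta$ are small.
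\end{proof}

\subsection{Drifts of order greater than one}

Here a cell must be corrected even when all samples are present in it. This requires a smooth function that separates two point sets.

Fix $\beta'\in(\beta,d/2)$ and let $\sH$ be the $L^2$ Sobolev space of order $\beta'+d/2$ on $\R^d$, with norm $\|\cdot\|$. We use the following standard facts. The space $\sH$ is an algebra, that is, $\|ff'\|\lesssim\|f\|\|f'\|$. Multiplication by a smooth function is an operator on $\sH$ whose norm is controlled by the supremum norms of finitely many derivatives of that function. For $s\le1$, the Fourier transform gives $\|f(\cdot/s)\|\le s^{-\beta'}\|f\|$. Finally, $\sH$ is the Cameron--Martin space of a Mat\'ern Gaussian field, whose paths are locally H\"older of every order smaller than $\beta'$ \citep{Vaart2011}. By Fernique's theorem \citep{Bogachev1998}, the $\beta$-norm of this field on $[-1,1]^d$ has Gaussian tails.

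For a finite set $D$ and a locally finite set $D'$, let $\sC(D,D')$ be the smallest norm of an $R\in\sH$ that equals $1$ on $D$, vanishes on $D'$, and vanishes at distance at least $1$ from $D$. The minimizer is unique. It depends on $D'$ only through the points at distance less than $1$ from $D$.

\begin{lemma}
\label{lem:sep}
Let $1\le p<d$ and $1\le|D|\le k$, and let $D'$ be a Poisson process with intensity at most $1$. Then
\[
 \E[\sC(D,D')^p]\lesssim J(D):=\sum_{x\in D}\ \prod_{x'\in D\setminus\{x\}}\min(1,|x-x'|)^{-\beta'} .
\]
\end{lemma}

\begin{proof}
Let $\psi_0$ be smooth and supported in the open ball of radius $1/2$, with $\psi_0(0)=1$. Let $\psi_1$ be smooth and compactly supported, and equal to $1$ on the unit ball. For $x\in D$, let $V_x$ be the set of points at distance less than $1$ from $x$ whose nearest point in $D$ is $x$.

We first build a map $F_x\in\sH^d$ that vanishes on $D$. Start from $F(z)=\psi_1(z-x)(z-x)$, and treat each $x'\in D\setminus\{x\}$ in turn. Apply an orthogonal matrix to $F$ so that all coordinates of $F(x')$ but the first are zero. Then, with $s=\min(1,|x-x'|)$, multiply the first coordinate by
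\[
 s^{\beta'}\big(1-\psi_0((z-x')/s)\big).
\]
This step creates a zero at $x'$, keeps the earlier zeros, and increases the norm by at most a constant factor. Points of $V_x$ are at distance at least $s/2$ from $x'$, so the multiplier equals $s^{\beta'}$ on $V_x$.

Consequently, $\|F_x\|\lesssim1$, and $F_x(z)=B(z-x)$ on $V_x$ for a constant matrix $B$ with operator norm at most $1$ and $|\det B|=\prod_{x'\ne x}\min(1,|x-x'|)^{\beta'}$. Since $B$ maps the unit ball into itself,
\begin{equation}
\label{eq:det}
 \sum_{x\in D}\int_{V_x}|F_x(y)|^{-p}\,dy\le J(D)\int_{|v|<1}|v|^{-p}\,dv\lesssim J(D).
\end{equation}

Let $V=\bigcup_xV_x$ and $D''=D'\cap V$. For $y\in D''\cap V_x$, define
\[
 f_y(z)=\frac{\langle F_x(y),F_x(z)\rangle}{|F_x(y)|^2}\prod_{y'\in D''\setminus\{y\}}\psi_1(z-y)\Big(1+\frac{\langle z-y,y-y'\rangle}{|y-y'|^2}\Big).
\]
This function equals $1$ at $y$ and vanishes on $D$ and on $D''\setminus\{y\}$. Therefore
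\[
 R=\Big(1-\prod_{x\in D}\big(1-\psi_0(\cdot-x)\big)\Big)\Big(1-\sum_{y\in D''}f_y\Big)
\]
satisfies the constraints in the definition of $\sC$. Using the algebra property and $|D''|\le2^{|D''|-1}$, obtain
\[
 \sC(D,D')^p\lesssim1+\sum_{x\in D}\ \sum_{y\in D''\cap V_x}|F_x(y)|^{-p}\prod_{y'\in D''\setminus\{y\}}C\big(1+|y-y'|^{-p}\big).
\]
By the Mecke equation and the formula for the generating functional of a Poisson process \citep{Last2017}, the expectation of the double sum is at most
\[
 \sum_{x\in D}\int_{V_x}|F_x(y)|^{-p}\exp\Big(C\int_V\big(1+|y-y'|^{-p}\big)dy'\Big)dy .
\]
The exponential is bounded, because $p<d$ and $V$ has bounded volume. The result follows from eq.\ \ref{eq:det} and $J(D)\ge1$.
\end{proof}

\begin{lemma}
\label{lem:high}
Let $1<\beta<d/2$. If eq.\ \ref{eq:sparse} holds, $\sI\le\delta^\zeta$ and $\delta$ is smaller than a constant, then $M(\sF_L)\gtrsim\delta^2$.
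\end{lemma}

\begin{proof}
Choose $\beta'\in(\beta,d/2)$, $p\in[1,d)$ and $\eta'>0$ such that
\begin{equation}
\label{eq:slack}
 \eta'(2d+2\beta)+d(\beta'-\beta)/\beta+(d-p)\le\zeta/4 .
\end{equation}
Let $\lambda=\delta^{\eta'}$, and fix an integer $k\ge2$ such that $\delta^{-d/\beta}\lambda^{k-2}=o(1)$. For $j\in\sJ$ let $H_j=(\lambda^2/n_j)^{1/d}$, and use cells of radius $H=\max_jH_j$. Then $n_*H^d\le\lambda^2$ and $H\le b$. Also, $H^{-d}\lambda^k=o(1)$ and $n_j\lambda^k=o(1)$.

The proof has five steps. The first defines the covariates, and the second defines corrections that may depend on them. The third removes this dependence. The last two check the constraints and count the blocked cells.

\emph{Step 1: covariates and marks.} For each $j\in\sJ\cup\{*\}$, draw two independent Poisson processes of sites on $[0,1]^d$. Background sites have intensity $2n_j$. Atoms have intensity $c_3n_j/\lambda$, where $c_3=(\kappa^{-1}-1)/(k+1)$. Each atom receives a weight $\lambda i$, with $i$ uniform on $\{1,\dots,k+1\}$. A site $x$ produces $N_x$ instances with covariate $x$. For a background site, $N_x=1$. For an atom, $N_x$ is Poisson with mean equal to its weight.

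Given the atoms and their weights, the covariates of sample $j$ form a Poisson process. Its intensity is $2n_j$ times the Lebesgue measure plus the weighted atoms. Let $P_j$ be this intensity, normalized. With probability $1-o(1)$ there are at most $2c_3n_j/\lambda$ atoms, and then $P_j$ satisfies condition 4. Since $n_j\ge b^{-d}$, with probability $1-o(1)$ there are at least $n_j$ instances, and $n_j$ of them chosen at random are an i.i.d.\ sample. It therefore suffices to compare the Poisson experiments. Note that the occupied sites of sample $j$, those with $N_x\ge1$, are marginally a Poisson process of intensity $\sO(n_j)$. Also, $\max_xN_x\le k$ except with probability $\sO(\sum_jn_j\lambda^k)=o(1)$.

Let $\chi(1),\dots,\chi(k+1)$ solve the Vandermonde system
\[
 \sum_i\chi(i)e^{-\lambda i}i^a=\I(a\ge1)\sum_ie^{-\lambda i}i^a+\frac{2(k+1)}{c_3}\,\I(a=1),\qquad a=0,\dots,k .
\]
The solution is bounded uniformly in $\lambda\le1$. Independently over sites, give each site one mark, $\chi_{x,c}$, for each color $c$. Background sites have zero marks. An atom of weight $\lambda i$ has marks $\chi_{x,c}=Ks_c$, where the vector of signs $(s_c)$ has density
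\[
 1+\chi(i)\sum_{\Gamma\ne\emptyset}K^{-|\Gamma|}\prod_{c\in\Gamma}s_c
\]
with respect to the uniform distribution. Here $\Gamma$ ranges over sets of colors, and the constant $K$ is large enough for the density to be positive. For such an atom, every nonempty product of distinct marks has mean $\chi(i)$.

Atoms of weight $\lambda i$ with $N_x=a$ have intensity $\frac{c_3n_j}{\lambda(k+1)}e^{-\lambda i}(\lambda i)^a/a!$. By Bayes' theorem and the choice of $\chi$,
\begin{equation}
\label{eq:marks}
 \E\Big[\prod_{c\in\Gamma}\chi_{x,c}\,\Big|\,N_x=a\Big]=\I(a\ge1)\qquad\text{for }\Gamma\ne\emptyset\text{ and }a\le k .
\end{equation}

\emph{Step 2: corrections.} Functions attached to a cell are viewed as elements of $\sH$ in the coordinates $(z-z_Q)/H$. Let $\sigma=\lambda LH^\beta=\lambda\delta(H/h)^\beta\le1$ and $u_{Q,j}=\bar\mu_j+\sigma\xi_{Q,j}$, with $\xi_{Q,j}=0$ for $j\notin\sJ$. Let $\mathbb G$ be the distribution of $\xi_Q=(\xi_{Q,j})_{j\in\sJ}$ when its components are independent Mat\'ern fields.

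Given a set $\sS$ of sites in $Q$, let $D$ and $D_j$ be its sites from samples $*$ and $j$. Say that $j\in\sJ$ is usable if $1\le|D|\le k$ and
\[
 \sC(D/H_j,D_j/H_j)\le t_j:=\lambda^2(H_j/h)^\beta(H_j/H)^{\beta'-\beta}.
\]
If no $j$ is usable, let $\nu_{Q,\sS}=\mathbb G$. Otherwise, take the first usable $j$ and the corresponding minimizer, $R$. In the coordinates of the cell,
\[
 \|R\|\le(H/H_j)^{\beta'}t_j=\lambda^2(H/h)^\beta .
\]
Let $\Pi f$ be the element of $\sH$ of least norm that agrees with $f$ on $D$. On $\sH$, $\Pi$ is an orthogonal projection. Define $\nu_{Q,\sS}$ as the image of $\mathbb G$ under the map
\[
 \xi_j\longmapsto\xi_j+\frac R\sigma\sum_{l\ne*}\frac{\rho_l(1/2)-\rho_l(\theta_\omega)}{\rho_j(\theta_\omega)}\,(\bar\mu_l+\sigma\Pi\xi_l),
\]
which leaves the other component unchanged. If $\sS$ is the set of occupied sites in $Q$, then this map corrects $Q$ through $j$ exactly.

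Since $H\le b$, the fractions in the sum and their derivatives are $\sO(\delta)$ in the coordinates of the cell. The map therefore adds a shift of norm $\sO(\delta\|R\|/\sigma)=\sO(\lambda)$ and a linear term of rank at most $2k$ and norm $\sO(\lambda)$. It reads and changes only the component of $\xi_Q$ in a subspace of $\sH^{\sJ}$ of dimension at most $4k+1$. Under $\mathbb G$, this component is a standard Gaussian vector that is independent of the rest. After the map, its mean and covariance are within $\sO(\lambda)$ of the standard ones. The formula for the Gaussian density gives
\begin{equation}
\label{eq:dens}
 \Big\|\frac{d\nu_{Q,\sS}}{d\mathbb G}-1\Big\|_{L^k(\mathbb G)}\lesssim\lambda .
\end{equation}

In the ideal experiment, given the sites and the $N_x$, the $\xi_Q$ are independent with distributions $\nu_{Q,\sS_Q}$, where $\sS_Q$ is the set of occupied sites in $Q$.

\emph{Step 3: a prior that does not see the data.} For a cell of color $c$, define the signed measure
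\[
 \nu_Q=\sum_{\sS}\ \prod_{x\in\sS}\chi_{x,c}\prod_{x\notin\sS}(1-\chi_{x,c})\ \nu_{Q,\sS},
\]
where $\sS$ ranges over the sets of sites in $Q$ and $x$ over the sites in $Q$. Let $\nu=\bigotimes_Q\nu_Q$. These measures have mass one. Since background sites have zero marks, $\nu$ is a function of the atoms and their marks only.

The measure $\nu$ is affine in each variable $\chi_{x,c}$, because a site belongs to at most one cell of each color. Given the sites and the $N_x$, the marks of different sites are independent. Hence eq.\ \ref{eq:marks} yields
\begin{equation}
\label{eq:transfer}
 \E\big[\nu\,\big|\,\text{sites},(N_x)\big]=\bigotimes_Q\nu_{Q,\sS_Q}\qquad\text{whenever }\max_xN_x\le k .
\end{equation}
In this conditioning, the location and the sample of each site are given, but not whether it is an atom.

We now show that $\nu$ is almost a probability measure. Write $|\nu|$ for its total variation norm. Call an atom in $Q$ relevant if it belongs to sample $*$, or if it belongs to $j\in\sJ$ and is within distance $H_j$ of an atom of sample $*$ in $Q$. Let $m_Q$ be the number of relevant atoms. For a set of atoms $\sS$, the measure $\nu_{Q,\sS}$ depends only on the relevant atoms in $\sS$. The other atoms can therefore be summed out of $\nu_Q$, and $|\nu_Q|\le(2K+1)^{m_Q}$.

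If $m_Q\le k$, then by eq.\ \ref{eq:dens} the density $w=d\nu_Q/d\mathbb G$ satisfies $\|w-1\|_{L^k(\mathbb G)}\lesssim\lambda$. The negative part of $w$ is at most $|w-1|^k$, so that $|\nu_Q|\le1+\sO(\lambda^k)$.

The number of atoms of sample $*$ in $Q$ is Poisson with mean $\sO(\lambda)$. Given that there are $a$ of them, and given their positions, the number of other relevant atoms is Poisson with mean $\sO(a\lambda)$. Thus $\E[\lambda^{-m_Q}]\lesssim1$, and $\E[C^{m_Q}\I(m_Q>k)]\lesssim\lambda^k$ for every constant $C$. Conclude that $\E[|\nu_Q|^{2^d}]\le1+\sO(\lambda^k)$. By H\"older's inequality across colors and independence within each color,
\[
 \E|\nu|=\E\prod_Q|\nu_Q|\le\prod_Q\big(\E[|\nu_Q|^{2^d}]\big)^{2^{-d}}\le\exp\big(\sO(H^{-d}\lambda^k)\big)=1+o(1).
\]

Define the prior by drawing the atoms with their weights and marks, and then drawing $(\xi_Q)_Q$ from the normalized positive part of $\nu$. This probability measure is within $|\nu|-1$ of $\nu$ in total variation norm. By eq.\ \ref{eq:transfer}, the joint distribution of the sites, the $N_x$ and the fields under the prior is within $o(1)$ of that in the ideal experiment.

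\emph{Step 4: constraints.} We have $\|\mu_j-\bar\mu_j\|_\beta\lesssim\sigma H^{-\beta}\max_Q\|\xi_{Q,j}\|_\beta$, where the last norm is taken on $[-1,1]^d$, and $\sigma H^{-\beta}=\lambda L$. Hence eq.\ \ref{eq:adm} holds if every field has $\beta$-norm at most $c/\lambda$, for a small constant $c$. Under $\mathbb G$, this fails in a given cell with probability $\sO(e^{-c'/\lambda^2})$. By eq.\ \ref{eq:dens} and the Cauchy--Schwarz inequality, a bound of the same form holds under every $\nu_{Q,\sS}$.

The number of cells is at most a power of $1/\lambda$. In the ideal experiment, both the corrected and the uncorrected fields therefore satisfy the bound with probability $1-o(1)$. By Step 3, so do the fields under the prior. Conditioning the prior on this event and on condition 4 changes it by $o(1)$ and gives a prior on $\sF_L$. The scores are generated from the fields in the same way in both experiments, with means truncated to $[-1,1]$ on the exceptional event. Hence the distribution of the data is within $o(1)$ of that in the ideal experiment.

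\emph{Step 5: blocked cells.} In the ideal experiment, discard the events that some $N_x$ exceeds $k$, that some cell has $|D|>k$, or that some uncorrected field violates the bound of Step 4. They have probability $o(1)$ and do not depend on $\omega$. Each cell then has at most $k^2$ instances of sample $*$.

The sets $D_j/H_j$, $j\in\sJ$, are independent of each other and of $D$. They are Poisson processes of intensity $\sO(\lambda^2)\le1$. Also, $1\le J(D/H_j)\le J(D/H)$ and $|\sJ|\le2$. By Lemma \ref{lem:sep} and Markov's inequality,
\[
 \P(Q\text{ blocked},\,1\le|D|\le k)\lesssim\E\big[J(D/H)^2\,\I(1\le|D|\le k)\big]\prod_{j\in\sJ}t_j^{-p}\lesssim n_*H^d\prod_{j\in\sJ}t_j^{-p}.
\]
The last step holds because $D/H$ is a Poisson process of intensity $\sO(n_*H^d)\le1$ on a cube of side $2$, and $J^2$ is integrable over any fixed number of points in that cube. This integrability is where $2\beta'<d$ is used.

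Finally, $(H_j/h)^d=\lambda^2/(n_jh^d)$, $(H/H_j)^d\le n_j\le\delta^{-d/\beta}$ and $n_jh^d\ge\delta^{d/\beta}$. By eq.\ \ref{eq:slack},
\[
 t_j^{-p}\le\lambda^{-(2d+2\beta)}\,\delta^{-d(\beta'-\beta)/\beta}\,\delta^{-(d-p)}\,(n_jh^d)^\beta\le\delta^{-\zeta/4}(n_jh^d)^\beta .
\]
Since $\sO((b/H)^d)$ cells meet $W_i$, eq.\ \ref{eq:kl} is $\sO(\delta^{-\zeta/2}\sI)=o(1)$. Neighbors are therefore within total variation $o(1)$.
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Evaluate $b$ and $h$ at $\delta_*$. If $n_{(2)}h^d\ge1$, then the product in $\sN(\delta_*)$ equals $1$, and Lemma \ref{lem:easy} gives $M(\sF_L)\gtrsim\delta_*^2$ with uniform covariates.

Suppose that $n_{(2)}h^d<1$. Then $h<1$, so $L>0$, $\delta_*<1$ and $h\ge\delta_*^{1/\beta}$. Since $n_{(1)}h^d<1$ and $n_{(1)}\max(b,h)^d\ge\sN(\delta_*)=\delta_*^{-2}$, obtain
\[
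 h<b,\qquad n_{(1)}b^d\ge\delta_*^{-2},\qquad \delta_*^{d/\beta}\le h^d<\delta_*^2b^d=\delta_*^{2+d/\gamma}.
\]
The last inequality forces $\beta<\beta_*<d/2$. This completes the proof of case 1.

For the general bound, it remains to treat $n_{(2)}h^d<1$, and we may assume that $\eta\le2\gamma/d$. Let $\sJ$ be the set of samples $j\ne*$ with $n_jh^d<1$, so that $\sI=1$ at $\delta_*$. Now pass to $\delta=\delta_*^{1+\eta}$. This multiplies $h^d$ by $\delta_*^{\eta d/\beta}\le\delta_*^{2\eta}$, multiplies $b^d$ by $\delta_*^{\eta d/\gamma}\ge\delta_*^2$, and multiplies $\sI$ by at most $\delta_*^{2\eta}$. Hence eq.\ \ref{eq:sparse} and $\sI\le\delta^\zeta$ hold with $\zeta=2\eta/(1+\eta)$. If $\delta_*$ is smaller than a constant, Lemma \ref{lem:low} or Lemma \ref{lem:high} gives $M(\sF_L)\gtrsim\delta_*^{2+2\eta}$. Otherwise $n_{(1)}\le\delta_*^{-d/\beta}$ is bounded, and Lemma \ref{lem:easy} applies. Since $\eta$ is arbitrary, the general bound follows.

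In case 2, $\sN(\delta)$ is, up to constants, a piecewise monomial in $\delta$ and $n$. Thus $\delta_*$ is of the order of a negative power of $n$, and each $n_jh^d$ is of the order of a power of $n$. Let $\sJ$ be the set of samples $j\ne*$ for which this power is negative. If $\sJ$ is empty, the product in $\sN(\delta_*)$ is bounded away from zero, and Lemma \ref{lem:easy} applies. Otherwise, for large $n$, eq.\ \ref{eq:sparse} holds at $\delta_*$ for some $\zeta>0$, and $\sI\asymp1$. In this case Lemma \ref{lem:low} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Write $\delta=\delta_*$ and fix $z$. Since the loss is at most $1$, we may assume that $\delta$ is small and ignore events of probability $\sO(\delta^2)$.

By condition 4, each covariate can be generated as uniform with probability $\kappa$. Since $n_j\ge\sN(\delta)=\delta^{-2}$, there is a coupling with independent Poisson processes of intensities $\kappa n_j/2$ on $[0,1]^d$ such that, except with probability $\sO(\delta^2)$, the covariates of each sample contain the corresponding process.

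For every $x$ and $j$ there is a polynomial $f$ such that
\begin{equation}
\label{eq:taylor}
 |\mu_j(y)-f(y)|\lesssim L|y-x|^\beta+\I(j=U)\,|y-x|^\gamma\qquad\text{for all }y .
\end{equation}
For $j\in\{0,1\}$, $f$ is the Taylor polynomial at $x$. For $j=U$, substitute the Taylor polynomials of $\theta$, $\mu_0$ and $\mu_1$ in eq.\ \ref{eq:mix}. Also, whenever $T$ points are taken from each box of a window,
\begin{equation}
\label{eq:gram}
 \text{the smallest eigenvalue of }\ \frac1T\sum_x\phi(x)\phi(x)^t\ \text{ is at least a constant }c_4>0 .
\end{equation}
Indeed, the points split into $T$ groups with one point in each box, and interpolation on each group is uniformly stable.

\emph{The case $h\ge b$.} Here $n_0h^d$, $n_1h^d$ and $n_Ub^d$ are at least $\delta^{-2}$. If $A$ is large, then each box of the three windows of $z$ contains $T$ instances, except with probability $\sO(\delta^2)$. Given the covariates, eqs.\ \ref{eq:taylor} and \ref{eq:gram} show that $\widehat\mu_j(z)$ has bias $\sO(Lh^\beta+b^\gamma)=\sO(\delta)$ and variance $\sO(1/T)=\sO(\delta^2)$. By Markov's inequality, $|\widehat\mu_1(z)-\widehat\mu_0(z)|\ge\epsilon/2$ except with probability $\sO(\delta^2)$. On that event, $|\widehat\theta_{MR}(z)-\theta(z)|\lesssim\sum_j|\widehat\mu_j(z)-\mu_j(z)|$, and the bound follows.

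\emph{The case $h<b$.} Here $Lh^\beta=\delta$ and $\delta^{1/\beta}\le h<\delta^{1/\gamma}$, so $\beta<\gamma$. We first count the blocks that are matched by Poisson points alone. A block has side at least $n_{(1)}^{-1/d}$. With probability bounded away from zero, it contains a Poisson point, $x$, of the smallest sample, $*$. A unit weight at $x$ is a stencil in that sample.

For $j\ne*$, let $H_j=n_j^{-1/d}$ and $r_j=\min(1,n_jh^d)^{\beta_+/d}$. Take a cube of side $H_j$ that contains $x$ and lies in the block. Split the Poisson process of sample $j$ into two independent halves. With probability $\gtrsim r_j^d$, the first half has a point $y_0$ in this cube within distance $r_jH_j$ of $x$, and the second half has a point $y_i$ in each box of the cube.

Let $\ell_i$ be the Lagrange polynomials of the nodes $y_i$, $i\ge1$. Give weight $1$ to $y_0$ and weight $\ell_i(x)-\ell_i(y_0)=\sO(r_j)$ to $y_i$. These weights reproduce polynomials at $x$ and have a bounded sum of absolute values. Since $\beta_-\beta_+=\beta$,
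\[
 \sum_i|w_i|\,|y_i-x|^\beta\lesssim(r_j^\beta+r_j)H_j^\beta\le2r_j^{\beta_-}H_j^\beta\le2h^\beta .
\]
They therefore form a stencil when $A$ is large.

Hence the blocks are matched by Poisson points independently, each with probability $\gtrsim\prod_{j\ne*}r_j^d$. Since $n_{(1)}b^d\ge\delta^{-2}$ is large, each box of the window contains $\gtrsim n_{(1)}b^d$ blocks. The expected number of these that are matched in this way is $\gtrsim n_{(1)}b^d\prod_{j\ne*}r_j^d=\delta^{-2}$. If $A$ is large, Chebyshev's inequality shows that each box has $T$ matched blocks, except with probability $\sO(\delta^2)$.

Now condition on the covariates. A stencil is supported within distance $\sqrt d\,b$ of its point. By eq.\ \ref{eq:taylor} and Definition \ref{def:stencil}, every $\widetilde G_j(x)$ has variance at most $A^2$, and its bias for $\mu_j(x)$ is
\[
 \sO(Lh^\beta+b^{\gamma-\beta}h^\beta)=\sO(\delta).
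\]
The values in different blocks are independent. Let $\Delta=T^{-1}\sum_x\phi(x)\phi(x)^t(\mu_1-\mu_0)(x)$. Then $\E\|\widehat\Delta-\Delta\|^2\lesssim\delta^2+T^{-1}\lesssim\delta^2$. The function $\mu_1-\mu_0$ is continuous and does not vanish, so it has constant sign. By eq.\ \ref{eq:gram}, the singular values of $\Delta$ are at least $c_4\epsilon$. It follows that $\|\widehat\Delta^{-1}\|\lesssim1$, except with probability $\sO(\delta^2)$.

By Taylor's theorem, there is a bounded vector $a$ such that $|\theta-\phi^ta|\lesssim b^\gamma=\delta$ on the window. We have
\[
 \widehat v-\widehat\Delta a=\frac1T\sum_x\phi(x)\Big[\widetilde G_U(x)-\widetilde G_0(x)-\phi(x)^ta\,\big(\widetilde G_1(x)-\widetilde G_0(x)\big)\Big].
\]
The brackets are independent and have bounded variance. By eq.\ \ref{eq:mix}, their means are $\sO(\delta)$. Hence $\E|\widehat v-\widehat\Delta a|^2\lesssim\delta^2$. When $\|\widehat\Delta^{-1}\|\lesssim1$,
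\[
 |\phi(z)^t\widehat\Delta^{-1}\widehat v-\theta(z)|\lesssim|\widehat v-\widehat\Delta a|+\delta .
\]
Trimming does not increase the error, which completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rough}]
Here $h=\delta^{1/\beta}$. At $\delta=n^{-\gamma/(2\gamma+d)}$, one has $nh^d\ge1$ if and only if $\beta\ge\beta_*$. For such $\beta$, the product in $\sN$ plays no role. The equation for $\delta_*$ is then $n\delta^{2+d/\gamma}\asymp1$ in the first row and $n\delta^{2+d/\max(\beta,\gamma)}\asymp1$ in the second. For $\beta<\beta_*$, the equation is
\[
 n\delta^{2+d/\gamma}\big(n\delta^{d/\beta}\big)^{a\beta_+}\asymp1,
\]
with $a=2$ in the first row and $a=1$ in the second. Solve these equations using $\beta_+=\beta/\beta_-$, and apply Theorems \ref{thm:lower} and \ref{thm:upper}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:size}]
Evaluate $b$ and $h$ at $\delta_0$, and note that $\delta_0^2n_Ub^d\ge1$. If $\nu_L\ge1$, then $\delta_0^2n_Ub^d\asymp1$, $n_{(1)}\asymp n_U$ and $n_{(2)}\asymp n_{(3)}\asymp n_L$. In this case $\delta_0^2\sN(\delta_0)\gtrsim1$ if and only if $n_Lh^d\gtrsim1$. If $\nu_L<1$, then $\delta_0^2n_Lb^d\to0$, so $\delta_0^2\sN(\delta_0)\gtrsim1$ if and only if $\delta_0^2n_Lh^d\gtrsim1$. These are the two conditions on $L$ in the statement.

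If $\delta_0^2\sN(\delta_0)\gtrsim1$, then $\delta_*\lesssim\delta_0$, because $\sN$ is nondecreasing. Theorem \ref{thm:upper} and $\sF_0\subset\sF_L$ give $M(\sF_L)\asymp M(\sF_0)$. Otherwise, $\delta_0^2\sN(\delta_0)$ is of the order of a negative power of $n_U$. There is a constant $C$ such that $\sN(t\delta)\le t^C\sN(\delta)$ for $t\ge1$. Hence $\delta_*/\delta_0$ grows at least as a positive power of $n_U$. Theorem \ref{thm:lower}, with a small $\eta$, then gives $M(\sF_L)/M(\sF_0)\to\infty$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Aronow and Lopatto(2026)]{Aronow2026}
P.~M. Aronow and P.~Lopatto. Nearly-minimax variance estimation under rough random design. arXiv:2607.13170, 2026.

\bibitem[Bogachev(1998)]{Bogachev1998}
V.~I. Bogachev. \emph{Gaussian Measures}. American Mathematical Society, 1998.

\bibitem[Chen et~al.(2022)]{Chen2022}
L.~Chen, M.~Zaharia, and J.~Zou. Estimating and explaining model performance when both covariates and labels shift. In \emph{Advances in Neural Information Processing Systems}, 2022.

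\bibitem[Dobriban et~al.(2026)]{Dobriban2026}
E.~Dobriban, R.~Mukherjee, J.~M. Robins, and Z.~Wang. Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783, 2026.

\bibitem[Forman(2008)]{Forman2008}
G.~Forman. Quantifying counts and costs via classification. \emph{Data Mining and Knowledge Discovery}, 17:164--206, 2008.

\bibitem[Gao and Han(2020)]{Gao2020}
Z.~Gao and Y.~Han. Minimax optimal nonparametric estimation of heterogeneous treatment effects. In \emph{Advances in Neural Information Processing Systems}, 2020.

\bibitem[Hou and Li(2026)]{Hou2026}
Y.~Hou and Z.~Li. Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623, 2026.

\bibitem[Kennedy et~al.(2024)]{Kennedy2024}
E.~H. Kennedy, S.~Balakrishnan, J.~M. Robins, and L.~Wasserman. Minimax rates for heterogeneous causal effect estimation. \emph{Annals of Statistics}, 52(2):793--816, 2024.

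\bibitem[Last and Penrose(2017)]{Last2017}
G.~Last and M.~Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.

\bibitem[Lipton et~al.(2018)]{Lipton2018}
Z.~Lipton, Y.-X. Wang, and A.~Smola. Detecting and correcting for label shift with black box predictors. In \emph{International Conference on Machine Learning}, 2018.

\bibitem[Robins et~al.(2009)]{Robins2009}
J.~Robins, E.~Tchetgen Tchetgen, L.~Li, and A.~van~der Vaart. Semiparametric minimax rates. \emph{Electronic Journal of Statistics}, 3:1305--1321, 2009.

\bibitem[Saerens et~al.(2002)]{Saerens2002}
M.~Saerens, P.~Latinne, and C.~Decaestecker. Adjusting the outputs of a classifier to new a priori probabilities: a simple procedure. \emph{Neural Computation}, 14(1):21--41, 2002.

\bibitem[Tasche(2023)]{Tasche2023}
D.~Tasche. Sparse joint shift in multinomial classification. arXiv:2303.16971, 2023.

\bibitem[Teisseyre and Mielniczuk(2025)]{Teisseyre2025}
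P.~Teisseyre and J.~Mielniczuk. A generalized approach to label shift: the conditional probability shift model. arXiv:2503.02583, 2025.

\bibitem[Tsybakov(2009)]{Tsybakov2009}
A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem[van~der Vaart and van Zanten(2011)]{Vaart2011}
A.~van~der Vaart and H.~van Zanten. Information rates of nonparametric Gaussian process methods. \emph{Journal of Machine Learning Research}, 12:2095--2119, 2011.

\bibitem[Vaz et~al.(2019)]{Vaz2019}
A.~F. Vaz, R.~Izbicki, and R.~B. Stern. Quantification under prior probability shift: the ratio estimator and its extensions. \emph{Journal of Machine Learning Research}, 20(79):1--33, 2019.

\end{thebibliography}
\end{document}
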